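# EQUILIBRIUM MODELS HAVE 3/2 − α/π DERIVATIVES

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep equilibrium model (DEQ) is usually made well posed by constraining its hidden weight matrix $W$. One may ask that $W$ be a contraction, that $I-W$ be strongly monotone, or that $-W$ be the kernel matrix of a kernelised generalised linear model (kGLM). We determine what these constraints cost when the width is unlimited. Let $\alpha$ be the largest angle through which $I-W$ may turn a vector, and let $t=3/2-\alpha/\pi$. For ReLU and other convex rectifiers, DEQs of bounded gain represent every function of Hölder order above $t$, and every function they represent has all Sobolev orders below $t$. Consequently the angle alone determines the function space, every increase in the permitted spectral norm strictly enlarges it, and the minimax regression rate in dimension $d$ is $n^{-2t/(2t+d)+o(1)}$. The proof finds the best constant in the Bourdaud–Meyer inequality for the absolute value on fractional Sobolev spaces. The extremal network is a convolutional DEQ whose filter is the Hilbert transform.

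## 1 Introduction

An implicit layer is specified by a problem that its output solves. In a DEQ this is a fixed point equation (Bai et al., 2019), and in a deep declarative network (DDN) it is an optimisation problem (Gould et al., 2021). Tsuchida et al. (2022) connected the two by showing that a kGLM with kernel matrix $K$ and regularisation parameter $\lambda$ is a DEQ with hidden weights $-K/\lambda$. In their experiments, the spectral norm of these weights behaves like a measure of model complexity. They also note that contractivity restricts the admissible networks, and that the weights used in practice are not kernel matrices.

A restriction on weights need not restrict functions, since extra width might compensate for it. Two questions therefore remain. (1) *Which functions can a DEQ of unlimited width represent under a given constraint on its hidden weights?* (2) *Exactly how much is gained by relaxing the constraint, or by leaving the kGLM family?*

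**Contributions.** (1) We find the exact smoothness exponent of the function space of a kernel, contractive or monotone DEQ, in every input dimension (Theorem 2). The main tool is a sharp inequality for $u\mapsto|u|$ (Theorem 5). (2) We classify these spaces up to inclusion and find their minimax learning rates (Corollaries 3 and 4).

**Notation.** Inputs lie in $\Omega=[0,\pi]^d$. We write $\|\cdot\|$ for Euclidean, $L^2$ and operator norms. Absolute values, activations and $u_\pm=\max(\pm u,0)$ act elementwise. On the circle $\mathbb T=[-\pi,\pi]$, with Fourier coefficients $\hat u(j)$, put
$$\langle u,v\rangle_r=2\pi\sum_j|j|^{2r}\hat u(j)\overline{\hat v(j)},\qquad [u]_r^2=\langle u,u\rangle_r .$$
For vector-valued $u$, sum $[u_i]_r^2$ over the coordinates. For $f:\Omega\to\mathbb R$, let $f^\circ(\theta)=f(|\theta_1|,\dots,|\theta_d|)$ on $\mathbb T^d$ and
$$[f]_{r,\Omega}^2=\sum_{j\in\mathbb Z^d}\big(|j_1|^{2r}+\dots+|j_d|^{2r}\big)\,|\widehat{f^\circ}(j)|^2 .$$
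If this is finite, $f$ lies in the Sobolev space $H^r(\Omega)$. The Hölder space of order $r$ is $C^r(\Omega)$. Constants $c,C>0$ may depend on $d$ and on the weight class, but never on the width.

**Example implication of result.** Take a ReLU DEQ whose hidden weights have spectral norm at most $0.9$. If the weights come from a kGLM, the exponent is $t\approx1.40$. Representing $\cos(kx_1)$ then requires input and readout norms whose product is about $k^{1.40}$, however many neurons are used. If the weights are fine-tuned freely under the same norm bound, the exponent falls to $t\approx1.14$. Kernel weights recover this larger function space exactly when $\|K/\lambda\|$ is allowed to reach $18$.

## 2 Deep equilibrium models

We consider networks of any finite width,
$$F(x)=v^\top z+Dx+c_0,\qquad z=\sigma(Wz+Ux+b).\tag{1}$$

**Assumption 1.** *The activation $\sigma$ is convex, and its slope tends to $0$ at $-\infty$ and to $1$ at $+\infty$.*

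This holds for ReLU and softplus. It also holds for the derivative $A'$ of the log partition function of the exponential family with base density $e^{-y^2/2}$ on $y>0$ (Sampford, 1953). The assumption is in force except where we discuss sigmoids.

**Existence and uniqueness of fixed points.** We study three weight classes $\mathcal W$, with parameters $\Lambda>0$, $0<w<1$ and $0<m<L$. To each we attach an angle $\alpha\in(0,\pi/2)$.

| Class | Constraint | Angle |
|---|---|---|
| Kernel, $\mathcal K(\Lambda)$ | $W=-K/\lambda$, $\;K=K^\top\succeq0$, $\;\lVert K/\lambda\rVert\le\Lambda$ | $\sin\alpha=\Lambda/(\Lambda+2)$ |
| Contractive, $\mathcal C(w)$ | $\lVert W\rVert\le w$ | $\sin\alpha=w$ |
| Monotone, $\mathcal M(m,L)$ | $I-\frac12(W+W^\top)\succeq mI$, $\;\lVert I-W\rVert\le L$ | $\cos\alpha=m/L$ |

The first is the declarative class of Tsuchida et al. (2022), with a Gaussian process prior. The third is due to Winston & Kolter (2020). In each case $\alpha$ is the largest possible angle between $z$ and $(I-W)z$, the operator angle of Gustafson (1968). Each constraint makes the fixed point in (1) exist and be unique (Appendix A).

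**Measuring size without width.** The *gain* of (1) is $\|v\|\|U\|+\|D\|$. Up to a constant, it is the usual bound on the Lipschitz constant of $F$. Following the infinite-width viewpoint of Savarese et al. (2019) and Ongie et al. (2020), define
$$\|f\|_{\mathcal W}=\inf\{g:\ f\text{ is a uniform limit on }\Omega\text{ of networks (1) with }W\in\mathcal W\text{ and gain at most }g\}.$$
The function space of the class is $\mathcal F(\mathcal W)=\{f:\|f\|_{\mathcal W}<\infty\}$. Widths and biases are unrestricted.

## 3 Exact smoothness of DDNs and DEQs

### 3.1 Setting: a common normal form

All three classes reduce to networks with the absolute value as activation,
$$F(x)=v^\top|a|+Dx+c_0,\qquad a=N|a|+Ux+b,\qquad\|N\|\le\rho<1.\tag{2}$$
Define $\|f\|_\rho$ in the same way as $\|f\|_{\mathcal W}$, using (2) in place of (1).

**Proposition 1.** *Let $\rho=\tan(\alpha/2)$. Then $c\|f\|_\rho\le\|f\|_{\mathcal W}\le C\|f\|_\rho$. The functional $\|\cdot\|_\rho$ is a seminorm, and is lower semicontinuous under uniform convergence. It is unchanged if the hidden state in (2) may lie in a separable space $L^2(\nu)$ with $\nu$ finite.*

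The proof, in Appendix A, uses the Cayley transform and a standard matrix dilation.

### 3.2 Main result: the angle determines the smoothness

**Theorem 2.** *Let $\mathcal W$ be any of the three classes, and put*
$$t=\frac32-\frac\alpha\pi .$$

1. *For every $f\in\mathcal F(\mathcal W)$ and $1<r<t$,*
$$[f]_{r,\Omega}\le\frac{C}{t-r}\,\|f\|_{\mathcal W}.$$
2. *For $k\ge2$ and every real trigonometric polynomial $f$ of degree at most $k$ in each variable,*
$$\|f\|_{\mathcal W}\le C\,k^t(\log k)^3\sup_{\mathbb T^d}|f| .$$

*Moreover, for every $\varepsilon\in(0,1)$,*
$$C^{t+\varepsilon}(\Omega)\ \subset\ \mathcal F(\mathcal W)\ \subset\ H^{t-\varepsilon}(\Omega).\tag{3}$$

For the kGLM layer, the exponent can be written as
$$t=1+\frac2\pi\arctan\frac1{\sqrt{1+\Lambda}} .$$
Theorem 2 and its two corollaries are proved in Appendix D. The first corollary shows that width cannot compensate for any loss of angle.

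**Corollary 3.** *Let $\mathcal W$ and $\mathcal W'$ be classes of any of the three types, with angles $\alpha$ and $\alpha'$. Then $\mathcal F(\mathcal W)\subset\mathcal F(\mathcal W')$ if and only if $\alpha\le\alpha'$. For all large integers $k$,*
$$c\,k^t/\log k\ \le\ \|\cos(kx_1)\|_{\mathcal W}\ \le\ C\,k^t(\log k)^3 .$$
*The lower bound also holds for the gain of any network within $1/2$ of $\cos(kx_1)$ in the uniform norm.*

The second makes precise the sense in which the spectral norm measures model complexity.

**Corollary 4.** *Observe $n$ independent pairs $(x_i,f(x_i)+e_i)$, with $x_i$ uniform on $\Omega$ and independent noise $e_i\sim\mathcal N(0,1)$. The minimax squared $L^2$ risk over $\{f:\|f\|_{\mathcal W}\le1,\ \sup_\Omega|f|\le1\}$ is $n^{-2t/(2t+d)+o(1)}$.*

Two results drive the proof of Theorem 2. Bourdaud & Meyer (1991) and Oswald (1992) showed that $u\mapsto|u|$ is bounded on $H^r$ for $1<r<3/2$. A DEQ applies its activation infinitely often, so the value of the best constant decides the exponent. For $1<r<3/2$, put
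$$s_r=\sin\big(\pi(r-1)\big),\qquad\mu_r=\sqrt{\frac{1+s_r}{1-s_r}}=\tan\frac{\pi(2r-1)}4 .$$

**Theorem 5.** *For $1<r<3/2$ and real $u\in H^r(\mathbb T)$,*
$$\langle u_+,u_-\rangle_r\le s_r[u_+]_r[u_-]_r,\qquad[\,|u|\,]_r\le\mu_r[u]_r,\qquad[u_+]_r\le\frac{[u]_r}{\cos(\pi(r-1))} .$$
*All three constants are best possible.*

The inequalities are proved in Appendix B. They show that the iterates of (2) stay bounded in $H^r$ when $\rho\mu_r<1$, which is the condition $r<t$.

The second result is a layer that attains this threshold. Let $\mathsf H$ be the Hilbert transform on $L^2(\mathbb T)$, the Fourier multiplier $-\mathrm i\operatorname{sign}(j)$. It has norm one and commutes with translations.

**Proposition 6.** *For $1/2<\gamma<1$, the solution $a_\gamma\in L^2(\mathbb T)$ of*
$$a=\cot(\pi\gamma/2)\,\mathsf H|a|-2\sin\theta\tag{4}$$
*is $a_\gamma(\theta)=\operatorname{Im}\Phi(e^{\mathrm i\theta})$, where $\Phi(\zeta)=\zeta^{-1}(1-\zeta)^\gamma(1+\zeta)^{2-\gamma}$. For large $j$, the $j$th Fourier coefficients of $a_\gamma$ and $|a_\gamma|$ have modulus comparable to $j^{-1-\gamma}$, uniformly for $\gamma$ in compact subsets of $(1/2,1)$.*

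Appendix C proves this and deduces the sharpness in Theorem 5. The layer (4) turns a sinusoid into a function with a power singularity. Three feedforward stages then suffice to convert the high frequencies of this singularity into any prescribed trigonometric polynomial.

### 3.3 Remarks on the exponent

**Fine-tuning a kGLM.** By Corollary 3, $\mathcal F(\mathcal C(w))=\mathcal F(\mathcal K(\Lambda))$ exactly when $\Lambda=2w/(1-w)$. The contraction assumption of Tsuchida et al. (2022), taken in the spectral norm, reads $\Lambda<1$. It therefore gives the same spaces as general weights with $w<1/3$. Dropping the kernel structure at a fixed norm bound below one always enlarges the space.

**The critical norm.** As $w\to1$, the exponent $t=1+\arccos(w)/\pi$ of the contractive class falls to $1$. For kernel weights it passes smoothly through $\Lambda=1$, and $t-1\sim2/(\pi\sqrt\Lambda)$ as $\Lambda\to\infty$.

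**Sigmoidal activations.** For kernel logistic regression and the $\tanh$ model we obtain one half of the theorem. Rescale the activation to have maximal slope one, so that $\Lambda$ bounds $\|K/\lambda\|\sup A''$.

**Proposition 7.** *In place of Assumption 1, suppose that $\sigma'$ is continuous, unimodal and takes values in $[0,1]$. If $1<r<3/2$ and $s_r\sqrt{2/(1-s_r)}<\cos\alpha$, then $[f]_{r,\Omega}\le C_r\|f\|_{\mathcal W}$.*

The proof is in Appendix E. As $\alpha\to\pi/2$, this gives asymptotically a fraction $1/\sqrt2$ of the excess smoothness $t-1$. We do not determine the exact exponent for sigmoids.

## 4 Discussion and conclusion

**Related work.** Xie et al. (2021) and Tsuchida & Ong (2023) derive further DEQs from optimisation and estimation problems. Scellier & Mishra (2023) prove universal approximation for networks with a convex energy and unrestricted amplification. Scurria et al. (2026) double the state to give asymmetric dynamics a variational form. Our Appendix A also doubles the state, using the classical Jordan–Wielandt dilation. Its Cayley transform is the one behind Peaceman–Rachford splitting in Winston & Kolter (2020).

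The width-independent regularity results for DEQs that we know of are Lipschitz bounds (Revay et al., 2020; Pabbaraju et al., 2021). These give one derivative for every class and so cannot separate the spaces. Bounded-norm function spaces have been characterised for one hidden layer (Savarese et al., 2019; Ongie et al., 2020) and separated between depths two and three (Parkinson et al., 2024). The Hermite calculation in Appendix D is familiar from dual activations (Daniely et al., 2016).

The formula for $\langle u_+,u_-\rangle_r$ and its positivity appear in Musina & Nazarov (2019). For a single sign change on the line, the relevant operator is the Hilbert transform with a power weight, whose norm $\mu_r$ is classical (Gohberg & Krupnik, 1992). Theorem 5 shows that arbitrarily many sign changes do no worse, which to our knowledge is new. We borrow from Loss & Sloane (2010) the idea of moving a Hardy inequality to an interval by a Möbius map. Equation (4) is solved by the classical Riemann–Hilbert method (Muskhelishvili, 1953). Theorem 2 parallels elliptic regularity theory, where the ellipticity ratio determines a gain in regularity (Meyers, 1963; Piccinini & Spagnolo, 1972).

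**Conclusion.** At unlimited width, kernel, contractive and monotone DEQs with convex rectifiers form a single strictly increasing scale of function spaces, indexed by an angle. Each radian costs $1/\pi$ derivatives. The logarithmic gap in Corollary 3, the width needed to attain the bounds, and the exact exponent for sigmoids remain open. Our results concern representation and estimation, and do not say which functions gradient descent finds.

## A The normal form

*Proof of Proposition 1.* **Cayley transform.** Let $\beta$ be $(1+\Lambda)^{-1/2}$, $1/\cos\alpha$ or $1/L$ for the three classes respectively, and put $M=\beta(I-W)$. Then
$$2\langle z,Mz\rangle\ge\cos\alpha\,\big(\|z\|^2+\|Mz\|^2\big).\tag{5}$$
For $\mathcal K$, this holds because $M$ is symmetric with spectrum in $[\beta,1/\beta]$ and $2\beta/(1+\beta^2)=\cos\alpha$. For $\mathcal C$, it is equivalent to $\|Wz\|\le w\|z\|$. For $\mathcal M$, use $\langle z,Mz\rangle\ge\cos\alpha\|z\|^2$ and $\|Mz\|\le\|z\|$.

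Inequality (5) is equivalent to $\|z-Mz\|\le\rho\|z+Mz\|$. Hence $N=(I-M)(I+M)^{-1}$ exists and $\|N\|\le\rho$.

Define a scalar function $R$ by
$$R\big(\sigma(\eta)+\beta(\eta-\sigma(\eta))\big)=\sigma(\eta)-\beta(\eta-\sigma(\eta)).$$
The argument of $R$ is an increasing bi-Lipschitz function of $\eta$, and
$$R'=\frac{\sigma'-\beta(1-\sigma')}{\sigma'+\beta(1-\sigma')}\in[-1,1]\tag{6}$$
is an increasing function of $\sigma'$.

Given a vector $\eta$, put $z=\sigma(\eta)$, $y=\beta(z-\eta)$ and $a=z-y$, so that $R(a)=z+y$. The equation $\eta=Wz+Ux+b$ says that $y=Mz-\beta(Ux+b)$. Equivalently,
$$a=NR(a)+\beta(I+N)(Ux+b).\tag{7}$$
The right side is a contraction in $a$, which proves existence and uniqueness in (1). At the fixed point,
$$z=\tfrac12(I+N)\big(R(a)+\beta(Ux+b)\big).$$
Since $I+N$ and its inverse have norms bounded in terms of $\rho$, passing between (1) and (7) changes the gain by at most a constant factor in either direction. So far we have used only $0\le\sigma'\le1$.

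**Changing the activation.** Suppose that 1-Lipschitz functions $R_n$ converge to $R$ locally uniformly. For fixed weights, the equilibria satisfy
$$(1-\rho)\|a_n-a\|\le\rho\|R_n(a)-R(a)\|,$$
so the outputs converge uniformly on $\Omega$.

Under Assumption 1, $R$ is convex with limiting slopes $\pm1$. It is therefore a locally uniform limit of functions $\text{const}+\sum_jq_j^2|a-b_j|$, where $q$ is a nonnegative unit vector. A network with such an activation has the form (2), with neurons $q_j(a_i-b_j)$ and weights $N\otimes qq^\top$, $U\otimes q$ and $v\otimes q$. These have the original norms. Hence $\|f\|_\rho\le C\|f\|_{\mathcal W}$.

Conversely, $R(\tau a)/\tau\to|a|$ as $\tau\to\infty$. Replacing $(U,b,v)$ by $(\tau U,\tau b,v/\tau)$ shows that any network (2) is a limit of networks with activation $R$, the same $N$ and the same gain.

**Returning to the class.** It remains to arrange that $M=(I-N)(I+N)^{-1}$ gives a matrix $W=I-M/\beta$ in $\mathcal W$. For $\mathcal C$ this follows from (5). For the other classes, define operators on the doubled space by
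$$N_\pm(p,p)=(Np,-Np),\qquad N_\pm(p,-p)=\pm(N^\top p,N^\top p).$$
Then $N_+$ is symmetric, $N_-$ is skew-symmetric, and both have norm $\|N\|$. The state $(a,-a)$ solves (2) with weights $N_\pm$, input matrix $(U,-U)$ and bias $(b,-b)$. The readout $(v,v)/2$ gives the same output and gain.

The Cayley transform of $N_+$ is symmetric with spectrum in $[\frac{1-\rho}{1+\rho},\frac{1+\rho}{1-\rho}]=[\beta,1/\beta]$, so it gives $W\in\mathcal K(\Lambda)$. That of $N_-$ is orthogonal with eigenvalues $e^{\mathrm i\phi}$, $|\phi|\le\alpha$, so it gives $W\in\mathcal M(m,L)$. Hence $\|f\|_{\mathcal W}\le C\|f\|_\rho$.

**Seminorm and infinite width.** Positive homogeneity of $|\cdot|$ lets us rescale (2) so that $\|v\|=\|U\|$. If either norm vanishes, the hidden layer can be dropped. A direct sum of such networks has gain at most the sum of their gains, which gives the triangle inequality. Homogeneity and lower semicontinuity follow from the definition.

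Finally, let the state lie in $L^2(\nu)$. Choose conditional expectations $P_n$ onto finite partitions with $P_n\to I$ strongly, and solve $a_n=P_n(N|a_n|+Ux+b)$. In the orthonormal basis $1_E/\sqrt{\nu(E)}$ of the range of $P_n$, this is a finite network (2) with no larger norms. Also
$$(1-\rho)\|a_n-a\|\le\|P_na-a\| .$$
The right side tends to zero uniformly on $\Omega$, because $a(\Omega)$ is compact. □

## B The sharp inequality

On the line, write $\hat f(\omega)=\int f(x)e^{-\mathrm i\omega x}dx$ and
$$Q_r(f,g)=\frac1{2\pi}\int_{\mathbb R}|\omega|^{2r}\hat f(\omega)\hat g(-\omega)\,d\omega,\qquad h_r=\frac{\Gamma(r+\frac12)^2}{\pi}.$$

**Lemma 8.** *Let $1<r<3/2$, and let $f\in H^r(\mathbb R)$ be real and supported in $[a,b]$. Define $\delta$ on $(a,b)$ by $\frac1{\delta(x)}=\frac1{x-a}+\frac1{b-x}$. Then*
$$Q_r(f,f)\ge h_r\int_a^bf^2\,\delta^{-2r}.$$

*Proof.* We begin with the classical inequality on a half-line (Hardy et al., 1952, Theorem 329). Let $p\in C_c^\infty(0,\infty)$, and let $g$ be its Riemann–Liouville derivative of order $r$. Then $g$ vanishes on the negative axis, $\hat g=(\mathrm i\omega)^r\hat p$, and
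$$x^{-r}p(x)=\frac1{\Gamma(r)}\int_0^1(1-y)^{r-1}g(xy)\,dy .$$
Minkowski's inequality bounds the $L^2$ norm of the left side by $\|g\|\sqrt\pi/\Gamma(r+\frac12)$. Thus
$$Q_r(p,p)\ge h_r\int_0^\infty p^2x^{-2r}\,dx.\tag{8}$$

By shrinking the support, mollifying and applying Fatou's lemma, it suffices to treat $f\in C_c^\infty(a,b)$. Let $\varphi(x)=(a+bx)/(1+x)$, and for complex $\zeta$ put
$$p_\zeta=(\varphi')^{1/2-\zeta}\,(f\circ\varphi)\in C_c^\infty(0,\infty).$$
For real $\zeta\in(-\frac12,0)$, the form $Q_\zeta(f,f)$ is a constant multiple of $\iint f(x)f(y)|x-y|^{-1-2\zeta}dx\,dy$. The identity $|\varphi(x)-\varphi(y)|^2=\varphi'(x)\varphi'(y)|x-y|^2$ then gives
$$Q_\zeta(p_\zeta,p_\zeta)=Q_\zeta(f,f).$$
Both sides are holomorphic in $\operatorname{Re}\zeta>-\frac12$, so they agree at $\zeta=r$. Since $\delta(\varphi(x))=x\varphi'(x)$, we also have $\int p_r^2x^{-2r}=\int f^2\delta^{-2r}$. Now apply (8). □

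*Proof of the inequalities in Theorem 5.* First let $u$ be a trigonometric polynomial that changes sign, regarded as a periodic function on $\mathbb R$. The components $I$ of $\{u\ne0\}$ are bounded intervals, finitely many per period. Put $u_I=|u|1_I$. Each $u_I$ is continuous and has a derivative of bounded variation, so $\hat u_I(\omega)=O(|\omega|^{-2})$ and $u_I\in H^r(\mathbb R)$.

**Distinct components interact positively.** Away from the origin, the inverse Fourier transform of $|\omega|^{2r}$ is $A_r|x|^{-1-2r}$, where $A_r=\Gamma(2r+1)s_r/\pi>0$. For $I\ne J$ it follows that
$$Q_r(u_I,u_J)=A_r\iint\frac{u_I(x)u_J(y)}{|x-y|^{1+2r}}\,dx\,dy\ \ge0.\tag{9}$$
If the intervals touch, translate them apart and pass to the limit, using continuity of translation in $H^r$ and monotone convergence.

The function $x\mapsto Q_r(u_I,u_J(\cdot-x))$ is continuous and $O(|x|^{-1-2r})$. Its Fourier transform is continuous and $O(|\omega|^{2r-4})$, where $2r-4<-1$. Poisson summation therefore applies: the inner product on $\mathbb T$ of the periodisations of $u_I$ and $u_J$ is $\sum_nQ_r(u_I,u_{J+2\pi n})$.

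Define $\delta$ on each component as in Lemma 8. Expand $[u_\pm]_r^2$, discard the cross terms by (9), and apply Lemma 8. This gives
$$[u_\pm]_r^2\ge h_r\int_{\mathbb T}u_\pm^2\,\delta^{-2r}.\tag{10}$$
The same expansion gives
$$\langle u_+,u_-\rangle_r=A_r\int_{\mathbb T}\int_{\mathbb R}\frac{u_+(x)u_-(y)}{|x-y|^{1+2r}}\,dy\,dx.\tag{11}$$

**A Schur test.** Let $x\in I=(a,b)$. Since $\delta(y)$ is at most the distance from $y$ to the zeros of $u$, we have $\delta(y)\le\operatorname{dist}(y,I)$ for $y\notin I$. With $B_r=\Gamma(r+\frac12)^2/\Gamma(2r+1)$, the beta integral yields
$$\int_{\mathbb R\setminus I}\frac{\delta(y)^{r-1/2}}{|x-y|^{1+2r}}\,dy\le B_r\Big((x-a)^{-r-1/2}+(b-x)^{-r-1/2}\Big)\le B_r\,\delta(x)^{-r-1/2}.\tag{12}$$
The last step uses $r+\frac12\ge1$.

In (11), the points $x$ and $y$ lie in different components. Write
$$u_+(x)u_-(y)=u_+(x)\Big(\frac{\delta(y)}{\delta(x)}\Big)^{(2r-1)/4}\cdot u_-(y)\Big(\frac{\delta(x)}{\delta(y)}\Big)^{(2r-1)/4}$$
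and apply the Cauchy–Schwarz inequality over such pairs. In the second factor, periodicity lets us integrate $y$ over $\mathbb T$ and $x$ over $\mathbb R$. By (12) and then (10),
$$\langle u_+,u_-\rangle_r\le A_rB_r\Big(\int_{\mathbb T}u_+^2\delta^{-2r}\Big)^{1/2}\Big(\int_{\mathbb T}u_-^2\delta^{-2r}\Big)^{1/2}\le\frac{A_rB_r}{h_r}[u_+]_r[u_-]_r .$$
The constant $A_rB_r/h_r$ equals $s_r$.

**General $u$.** Expanding $[u_+\pm u_-]_r^2$ now gives $[\,|u|\,]_r\le\mu_r[u]_r$. This is trivial for polynomials that do not change sign. It extends to all of $H^r(\mathbb T)$ by Fourier truncation and Fatou's lemma.

Apply the extended inequality to $u_+-\tau u_-$ with $\tau>0$. It rearranges to
$$2\tau\langle u_+,u_-\rangle_r\le s_r\big([u_+]_r^2+\tau^2[u_-]_r^2\big),$$
and optimising over $\tau$ gives the first inequality of the theorem for all $u$. The third follows from
$$[u]_r^2\ge[u_+]_r^2+[u_-]_r^2-2s_r[u_+]_r[u_-]_r\ge(1-s_r^2)[u_+]_r^2 .\qquad\square$$

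## C The extremal layer

*Proof of Proposition 6.* For $0<\theta<\pi$, the numbers $1-e^{\mathrm i\theta}$ and $1+e^{\mathrm i\theta}$ have arguments $(\theta-\pi)/2$ and $\theta/2$. Hence $\Phi(e^{\mathrm i\theta})$ has argument $-\pi\gamma/2$. By conjugation, its argument is $\pi\gamma/2$ for $-\pi<\theta<0$. On the unit circle, therefore,
$$\operatorname{Re}\Phi=\cot(\pi\gamma/2)\,|\operatorname{Im}\Phi| .\tag{13}$$
Write $\Phi(\zeta)=\zeta^{-1}+\sum_{j\ge0}\phi_j\zeta^j$, where the $\phi_j$ are real. Since $\mathsf H\cos j\theta=\sin j\theta$,
$$\mathsf H\operatorname{Re}\Phi=\sin\theta+\sum_{j\ge1}\phi_j\sin j\theta=\operatorname{Im}\Phi+2\sin\theta .$$
Together with (13), this proves (4). The solution is unique because $\cot(\pi\gamma/2)<1$.

For $j\ge2$, deform Cauchy's integral for $\phi_j$ onto the cuts $[1,\infty)$ and $(-\infty,-1]$:
$$\phi_j=-\frac{\sin\pi\gamma}{\pi}\int_1^\infty\Big((x-1)^\gamma(x+1)^{2-\gamma}+(-1)^j(x+1)^\gamma(x-1)^{2-\gamma}\Big)\frac{dx}{x^{j+2}} .$$
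Using $2\le x+1\le2x$ and the beta integral, the first term contributes an amount comparable to $j^{-1-\gamma}$. The second contributes $O(j^{\gamma-3})$, which is of smaller order. Both estimates are locally uniform in $\gamma$. For $j\ge2$, the Fourier coefficients of $a_\gamma$ and $|a_\gamma|$ have moduli $|\phi_j|/2$ and $\tan(\pi\gamma/2)|\phi_j|/2$. □

*Proof of sharpness in Theorem 5.* Let $\gamma\downarrow r-\frac12$. By Proposition 6, $[a_\gamma]_r$ is finite and tends to infinity. Equation (4) gives
$$[a_\gamma]_r\le\cot(\pi\gamma/2)\,[\,|a_\gamma|\,]_r+2[\sin]_r .$$
Hence $\liminf[\,|a_\gamma|\,]_r/[a_\gamma]_r\ge\mu_r$, and $\mu_r$ is best possible. So is $s_r$, since a smaller constant would improve $\mu_r$. For the third constant, take $u$ nearly attaining $s_r$ and rescale $u_-$ so that $[u_-]_r=s_r[u_+]_r$. □

## D Proof of main result

By Proposition 1, we may work with $\|\cdot\|_\rho$, where $\rho=\tan(\alpha/2)$. Note that $\mu_t=\cot(\alpha/2)=1/\rho$.

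### D.1 Every network is smooth

*Proof of Theorem 2, part 1.* Take a finite network (2). Fix all input coordinates but one, and let that one be $|\theta|$ with $\theta\in\mathbb T$. Call the resulting curve $x(\theta)$. Its Fourier coefficients are $O(j^{-2})$, so $[x]_r\le[x]_t\le C$.

The iterates $a_0=0$, $a_{n+1}=N|a_n|+Ux+b$ converge uniformly to $a$. A constant matrix acts on each Fourier coefficient separately, and constant functions have zero seminorm. Theorem 5, summed over the neurons, therefore gives
$$[a_{n+1}]_r\le\rho\mu_r[a_n]_r+\|U\|[x]_r .$$
For $r<t$ we have $1-\rho\mu_r=\rho(\mu_t-\mu_r)\ge c(t-r)$. By Fatou's lemma,
$$[F\circ x]_r\le\Big(\frac{\mu_r\|v\|\|U\|}{1-\rho\mu_r}+\|D\|\Big)[x]_r\le\frac{C}{t-r}\big(\|v\|\|U\|+\|D\|\big).$$
Square this, integrate over the fixed coordinates, and sum over the $d$ choices of direction. Parseval's identity gives the bound on $[F]_{r,\Omega}$. Fatou's lemma extends it to uniform limits. □

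### D.2 Every smooth function is represented

*Proof of Theorem 2, part 2.* By scaling and adding a constant, assume $0\le f\le1$ on $\mathbb T^d$. By adding a dummy variable, assume $d$ is even. We may also take $k$ large. Put $\rho'=\rho-1/\log k$ and define $\gamma$ by $\cot(\pi\gamma/2)=\rho'$. Then $\gamma$ stays in a compact subset of $(1/2,1)$, and
$$\gamma+\tfrac12\le t+1/\log k.\tag{14}$$
We construct four stages $a_1,\dots,a_4$, each in an $L^2$ space. They are linked by real-linear maps $A_1,A_2,A_3$ whose norms are bounded independently of $k$ and $f$.

**Stage 1: sinusoids.** Let $a_1(i,y)=x_i-y$ for $1\le i\le d$ and $y\in[0,\pi]$. Every $g\in C^2[0,\pi]$ differs from $\frac12\int_0^\pi g''(y)|\cdot-y|\,dy$ by an affine function. Applying this to sine and cosine gives
$$\big(-2\sin(\theta-x_i)\big)_{i\le d}=A_1|a_1|+U_2x+b_2\quad\text{in }L^2(\mathbb T)^d,$$
with $\|A_1\|,\|U_2\|\le C$.

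**Stage 2: high frequencies.** Let $a_2$ solve
$$a_2=\rho'\,\mathsf H|a_2|+A_1|a_1|+U_2x+b_2,$$
where $\mathsf H$ acts on each of the $d$ components. By Proposition 6 and translation invariance, $a_2(i,\theta)=a_\gamma(\theta-x_i)$.

The $j$th Fourier coefficient of $|a_2(i,\cdot)|$ is that of $|a_\gamma|$ multiplied by $e^{-\mathrm ijx_i}$. Let $\kappa\ge ck^{-1-\gamma}$ be the least modulus of these coefficients over $k\le j<4k$. Selecting and rescaling them is a map of norm at most one, which produces
$$y_i=\kappa\,\big(e^{-\mathrm ijx_i}\big)_{k\le j<4k}\in\mathbb C^{3k}\cong\mathbb R^{6k}.$$
The vector $y=(y_1,\dots,y_d)$ has norm $\kappa\sqrt{3kd}$, whatever the input $x$.

**Stage 3: products.** Let $\xi$ be a standard Gaussian vector in $\mathbb R^{6kd}$, and put $a_3(\xi)=\langle\xi,y\rangle$. The map $y\mapsto a_3$ is an isometry into Gaussian $L^2$, so $a_3=A_2|a_2|$ with $\|A_2\|\le1$.

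The products $\xi_{1,p_1}\cdots\xi_{d,p_d}$, with one real coordinate from each block, are orthonormal. Gaussian integration by parts gives
$$\mathbb E\Big[|a_3|\prod_{i}\xi_{i,p_i}\Big]=e_d\,\|y\|^{1-d}\prod_iy_{i,p_i},\qquad e_d=\mathbb E\big[|Z|\,\mathrm{He}_d(Z)\big]=\sqrt{2/\pi}\;\mathrm{He}_{d-2}(0).$$
Here $Z$ is standard normal and $\mathrm{He}_d$ is the monic Hermite polynomial. Since $d$ is even, $e_d\ne0$.

By Bessel's inequality, a map of norm at most one sends $|a_3|$ to $e_d\|y\|^{1-d}$ times the real tensor product of the $y_i$. The complex tensor product is a linear image of the real one, under a map of norm at most $2^{d/2}$. We thus obtain
$$q_j=\kappa'e^{-\mathrm ij\cdot x}\quad\big(j\in[k,4k)^d\cap\mathbb Z^d\big),\qquad\kappa'=e_d\,\kappa\,(3kd)^{(1-d)/2}.$$

**Stage 4: the target.** For $j\in[2k,3k)^d\cap\mathbb Z^d$, define
$$(Tq)_j=\sum_{\|l\|_\infty\le k}\hat f(l)\,q_{j-l}=\kappa'f(x)\,e^{-\mathrm ij\cdot x}.$$
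The matrix $T$ is a submatrix of convolution by $\hat f$ on $\ell^2(\mathbb Z^d)$, so $\|T\|\le\sup|f|\le1$. Let $a_4(\xi')=\langle\xi',Tq\rangle$, where $\xi'$ is another real standard Gaussian vector. Then $a_4=A_3|a_3|$ with $\|A_3\|\le2^{d/2}$. Since $f\ge0$,
$$\mathbb E|a_4|=\sqrt{2/\pi}\,\|Tq\|=\kappa''f(x),\qquad\kappa''=\sqrt{2/\pi}\,|\kappa'|\,k^{d/2}\ge c\,k^{-\gamma-1/2}.$$

**Assembly.** For $0<\epsilon\le1$, the state $(a_1,\epsilon a_2,\epsilon^2a_3,\epsilon^3a_4)$ solves (2) with $\|U\|\le C$ and
$$N=\begin{pmatrix}0&0&0&0\\ \epsilon A_1&\rho'\mathsf H&0&0\\0&\epsilon A_2&0&0\\0&0&\epsilon A_3&0\end{pmatrix},\qquad\|N\|\le\rho'+C\epsilon .$$
Choose $\epsilon=c/\log k$ so that $\|N\|\le\rho$. A readout of norm $1/(\epsilon^3\kappa'')$ returns $f$ exactly. By Proposition 1 and (14),
$$\|f\|_\rho\le C\,k^{\gamma+1/2}(\log k)^3\le C\,k^t(\log k)^3 .\qquad\square$$

*Proof of (3).* Part 1 gives the right inclusion. For the left, let $f\in C^r(\Omega)$ with $t<r<2$, which suffices. Extend $f$ to a periodic $C^r$ function. Jackson's theorem gives trigonometric polynomials $f_j$ of degree at most $2^j$ with $\sup|f-f_j|\le C_r2^{-jr}\|f\|_{C^r}$. Apply part 2 to $f_1$ and to each $f_{j+1}-f_j$. The triangle inequality and lower semicontinuity give
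$$\|f\|_\rho\le C_r\|f\|_{C^r}\sum_{j\ge1}j^32^{-j(r-t)}<\infty.\tag{15}$$
□

### D.3 The corollaries

*Proof of Corollary 3.* If $\alpha\le\alpha'$, the inclusion follows from Proposition 1, since $\|\cdot\|_\rho$ is nonincreasing in $\rho$. If $\alpha>\alpha'$, the corresponding exponents satisfy $t<t'$. Choose $r\in(t,t')$ and put
$$f(x)=\sum_{j\ge1}2^{-jr}\cos(2^jx_1).$$
Summing part 2 of Theorem 2 shows that $f\in\mathcal F(\mathcal W)$. But $[f]_{r,\Omega}=\infty$, so part 1 shows that $f\notin\mathcal F(\mathcal W')$.

The upper bound for $\cos(kx_1)$ is part 2. If $\sup_\Omega|F-\cos(kx_1)|\le\frac12$, then
$$\widehat{F^\circ}(k,0,\dots,0)\ge\tfrac12-\tfrac1\pi,$$
so $[F]_{r,\Omega}\ge ck^r$. Part 1 with $r=t-1/\log k$ gives the lower bound. □

*Proof of Corollary 4.* For $t<r<2$, (15) shows that the class contains a ball of $C^r(\Omega)$. The minimax squared $L^2$ risk over such a ball is at least of order $n^{-2r/(2r+d)}$ (Stone, 1982).

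For $1<r<t$, expand $f$ in the cosine basis, normalised for the uniform distribution on $\Omega$. Estimate the $k^d$ coefficients of degree below $k$ by empirical means. Each estimate is unbiased with variance at most $2/n$. By part 1 of Theorem 2, the remaining coefficients contribute at most $C_rk^{-2r}$. Taking $k=\lceil n^{1/(2r+d)}\rceil$ gives risk $O(n^{-2r/(2r+d)})$. Now let $r\to t$ from both sides. □

## E Extension to sigmoidal activations

*Proof of Proposition 7.* The normal form (7) remains valid, and by (6) the superlevel sets of $R'$ are intervals. The layer-cake formula for $(1+R')/2$ then writes $R$, up to a constant, as an average of functions $2P_J-\mathrm{id}$. Here $P_J$ is the projection of $\mathbb R$ onto a closed interval $J$.

Let $J=[a,b]$ and $u\in H^r(\mathbb T)$. Put $p=P_J(u)$, $q_1=(u-b)_+$, $q_2=(a-u)_+$ and $q=q_1-q_2=u-p$. If an endpoint is infinite, omit the corresponding term. Each of the pairs $(b-p,q_1)$, $(p-a,q_2)$ and $(q_1,q_2)$ consists of nonnegative functions with zero product. Theorem 5 therefore gives
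$$-\langle p,q\rangle_r\le s_r[p]_r\big([q_1]_r+[q_2]_r\big),\qquad[q]_r^2\ge\frac{1-s_r}2\big([q_1]_r+[q_2]_r\big)^2 .$$
Thus $-\langle p,q\rangle_r\le\tilde s\,[p]_r[q]_r$, where $\tilde s=s_r\sqrt{2/(1-s_r)}<1$. It follows that
$$[2P_J(u)-u]_r=[p-q]_r\le\tilde\mu\,[u]_r,\qquad\tilde\mu=\sqrt{\frac{1+\tilde s}{1-\tilde s}} .$$
Averaging over $J$ gives $[R(u)]_r\le\tilde\mu[u]_r$. The hypothesis $\tilde s<\cos\alpha$ is equivalent to $\rho\tilde\mu<1$. The argument of Appendix D.1, with $R$ in place of $|\cdot|$ and $\tilde\mu$ in place of $\mu_r$, completes the proof. □
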